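# An Exact Criterion for Identifying Causal Changes Under Arbitrary Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing two linear structural equation models (SEMs) can reveal which causal relations differ between two conditions, even when neither model can be learned alone. Identifiability theorems for this problem assume that there are no hidden common causes. We remove this assumption. The two SEMs share an unknown topological ordering and an unknown, *unrestricted* noise covariance, so every pair of variables may be confounded and one data set alone says nothing about the graph. We first show that, for every pair of graphs and almost all weights, the two covariance matrices determine how each individual unit would change between the conditions. We then describe all pairs of SEMs that faithfully explain the data, and obtain a *necessary and sufficient* graphical condition for identifying which edges changed and by how much. When the condition fails, neither higher moments nor paired samples help. A second exact condition says when the causal effects downstream of the changes are identifiable as well. Both conditions hold with high probability in a model of dense random graphs with sparse changes. We also give recovery algorithms, which run in polynomial time when in-degrees are bounded.

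## 1 INTRODUCTION

Linear SEMs describe a system by a weighted directed acyclic graph (DAG). When the system is observed under two conditions, such as health and disease, the object of interest is often the *difference DAG*, formed by the edges whose weights differ. Wang et al. (2018) and Malik et al. (2024) showed that this difference can be identifiable when the individual DAGs are not, provided the two SEMs share their noise variances and a topological ordering.

Their theorems assume causal sufficiency. This is hard to defend in the motivating applications, since genes have unmeasured regulators and software services share unmonitored resources. The failure has a concrete cost. For a terminal vertex $i$, the algorithm of Malik et al. reads the changed edges into $i$ from row $i$ of the difference of precision matrices. If the noise has covariance $\Phi$ and the weights change by $\Delta_B$, that row equals $-(\Phi^{-1}\Delta_B)_{i,*}$. A variable can therefore be reported as rewired merely because it shares a hidden cause with a rewired variable.

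We ask what remains identifiable when $\Phi$ is shared but otherwise arbitrary. A single covariance matrix is then compatible with every weighted DAG, so all causal information must come from the comparison.

**Our contributions.** Under assumptions that hold for almost all weights on every pair of graphs with a common ordering, we prove the following.

1. The linear map between a unit's values in the two conditions is identifiable from unpaired data, in $O(p^3)$ operations for $p$ variables (Theorem 1).
2. We characterize all faithful explanations of the data (Theorem 2). Our main result is a necessary and sufficient condition for identifiability of the causal changes, which can be checked by maximum flows (Theorem 3).
3. We give a necessary and sufficient condition for also identifying, in both SEMs, all causal effects of the variables that the changes reach (Theorem 4).
4. We give an algorithm that succeeds whenever the changes are identifiable (Theorem 5). A second algorithm handles expanding differences in time independent of the density of the individual DAGs (Theorem 6).

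The Supplementary Material contains the proofs.

## 2 RELATED WORK

**Differences in directed graphs.** Wang et al. (2018) and Bystrova & Devijver (2026) search for conditioning sets that make regressions invariant. Wang et al. remark that their proofs extend to latent variables with invariant parameters, but they do not characterize identifiability in that setting. Ghoshal et al. (2019) and Malik et al. (2024) eliminate vertices using the diagonal of the difference of precision matrices. Our first stage uses their elimination step, but does not need the layering assumption of Malik et al. With latent variables, Varici et al. (2022) recover "effective" intervention targets, which can include vertices whose mechanisms did not change. Assaad (2025) studies effect identification when the difference graph is given.

**Several environments with confounding.** Most methods hold the coefficients fixed and perturb the noise (Rigobon 2003, Rothenhäusler et al. 2015), or use interventions with known targets (Hyttinen et al. 2012). Li (2026) determines which edges are forced by noise perturbations at known targets under arbitrary confounding. In our setting the noise is fixed, and the coefficients change at unknown places. The idea that a coefficient varying across groups can serve as an instrument is known for a specified exposure and outcome (Spiller et al. 2019).

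**Rank constraints.** Ranks and disjoint paths underlie identifiability results for sparse instrumental regression (Pfister & Peters 2022) and for latent-variable models with non-Gaussian or heterogeneous noise (Adams et al. 2021, Dai et al. 2026). These works are the closest to our second stage in technique. Lemma 1 and Theorem 2 adapt ideas on gammoids and presentations of transversal matroids (Mason 1972, Bondy 1972, Ingleton & Piff 1973). We apply them to a variant of the twin network of Balke & Pearl (1994).

## 3 PRELIMINARIES

Let $[p]=\{1,\dots,p\}$. We write $M_{v,*}$ and $M_{*,u}$ for rows and columns, and $e_u$ for a unit row or column vector. A *pair of SEMs* is a triple $(B_1,B_2,\Phi)$ describing

$$X=B_1X+\varepsilon,\qquad Y=B_2Y+\varepsilon,\qquad \mathbb E\,\varepsilon=0,\quad \operatorname{Cov}(\varepsilon)=\Phi\succ0 .$$

Here $(B_\kappa)_{vu}$ is the weight of $u\to v$ in condition $\kappa\in\{1,2\}$. We require the union $G^\cup$ of the two graphs to be acyclic. Put

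$$A_\kappa=I-B_\kappa,\qquad \Sigma_\kappa=A_\kappa^{-1}\Phi A_\kappa^{-\top},\qquad \Delta_B=B_1-B_2=A_2-A_1 .$$

The difference DAG $\Delta$ is the graph of $\Delta_B$. For $S\subseteq[p]$, let $\Omega_\kappa^S=((\Sigma_\kappa)_{S,S})^{-1}$ and $\Delta_\Omega^S=\Omega_1^S-\Omega_2^S$.

Parents $\mathrm{pa}(v)$, children, ancestors and descendants refer to $G^\cup$. Every vertex is its own ancestor and descendant, and "proper" excludes it. If $u\to v$ is in $\Delta$, we call the edge *changed*, $u$ a *changed parent* of $v$, and $v$ a *target*. The descendants of targets are *affected*.

The *pattern* of a pair is $G^\cup$ with each edge labelled as unchanged, present only in condition 1, present only in condition 2, or reweighted. A reweighted edge has two free weights, and every other edge has one. "Almost all" refers to Lebesgue measure on these weights.

**Problem 1.** *An* explanation *is any pair of SEMs with covariance matrices $\Sigma_1,\Sigma_2$. Given only these two matrices, determine the explanations, and recover $\Delta_B$ whenever possible.*

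**Remark 1.** The two conditions are sampled separately, and only their noise covariances need agree. Using one $\varepsilon$ for both describes what the same unit would do in each condition. Diagonal $\Phi$ gives the covariance model of Malik et al.

## 4 MAIN RESULTS: EXACT IDENTIFIABILITY CONDITIONS AND RECOVERY ALGORITHMS

We first recover the linear relation between $X$ and $Y$, which does not involve $\Phi$. We then determine what this relation says about the structural equations.

### 4.1 THE CHANGE MATRIX

Since $A_1X=A_2Y$, we have

$$X-Y=NY,\qquad N:=A_1^{-1}\Delta_B=A_1^{-1}A_2-I. \tag{1}$$

We call $N$ the *change matrix*. Its entry $N_{vu}$ vanishes unless $u$ is a proper ancestor of $v$.

Call $S\subseteq[p]$ *closed* if $N_{S,S^c}=0$. For closed $S$ we have $X_S=(I+N_{S,S})Y_S$, and hence

$$\Omega_2^S=(I+N_{S,S})^\top\,\Omega_1^S\,(I+N_{S,S}). \tag{2}$$

Thus $N_{S,j}=0$ implies $(\Delta_\Omega^S)_{jj}=0$. Our first assumption is the converse.

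**Assumption 1** (No cancellation). *If $S$ is closed, $j\in S$ and $(\Delta^S_\Omega)_{jj}=0$, then $N_{S,j}=0$.*

> **Algorithm 1: Learning the change matrix**
>
> **Input:** $\Sigma_1,\Sigma_2$.
>
> 1. Set $S=[p]$.
> 2. While $S\ne\emptyset$, take the smallest $j\in S$ with $(\Delta_\Omega^S)_{jj}=0$. Put $j$ in position $|S|$ of an ordering $\tau$, and delete it from $S$.
> 3. Compute the Cholesky factorizations $\Sigma_\kappa=L_\kappa L_\kappa^\top$, with $L_\kappa$ lower triangular in the ordering $\tau$.
> 4. Return $L_1L_2^{-1}-I$.

**Theorem 1.** *Under Assumption 1, every explanation has change matrix $N$, and Algorithm 1 computes $N$ in $O(p^3)$ operations. The explanations are exactly*

$$(A_1',A_2',\Phi')=(QA_1,\;QA_2,\;Q\Phi Q^\top), \tag{3}$$

*where $Q$ ranges over the matrices that make $QA_1$ and $QA_2$ unit lower triangular in a common ordering. The weighted difference of such an explanation is $Q\Delta_B$.*

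The ordering $\tau$ need not be topological for $G^\cup$.

### 4.2 THE TWIN GRAPH

Many explanations in (3) fit the data only through exact cancellations. As usual in causal discovery, we exclude these by a faithfulness condition.

Define the row vectors

$$y_u=e_u,\qquad z_u=N_{u,*},\qquad x_u=y_u+z_u .$$

They express $Y_u$, $X_u-Y_u$ and $X_u$ in terms of $Y$, and they are the same for all explanations. Subtracting the two structural equations of $v$ gives

$$z_v=\sum_{u\to v\text{ unchanged}}(B_1)_{vu}\,z_u+\sum_{u\to v\text{ changed}}\big((B_1)_{vu}\,x_u-(B_2)_{vu}\,y_u\big). \tag{4}$$

**Definition 1** (Twin graph). *The DAG $H$ has $3p$ vertices, labelled $x_u,y_u,z_u$. The $y_u$ are its* sources. *The parents of $x_u$ are $y_u$ and $z_u$. The parent set $P_v$ of $z_v$ consists of the vertices with nonzero coefficient on the right of (4).*

The graph $H$ depends only on the pattern. For a set $U$ of its vertices, let $\rho(U)$ be the maximum number of vertex-disjoint directed paths from the sources to $U$. Paths of length zero are allowed. The rank of the vectors in $U$ is always at most $\rho(U)$.

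**Assumption 2** (Faithfulness). *Every set $U$ of vertices of $H$ has rank $\rho(U)$.*

**Proposition 1.** *For every pattern and every $\Phi\succ0$, Assumptions 1 and 2 hold for almost all weights.*

An explanation is *faithful* if it satisfies Assumption 2 for its own twin graph. A quantity is *identifiable* if it has the same value in all faithful explanations, over all patterns.

**Definition 2** (Input space). *The input space of $v$ is $W_v=\operatorname{span}P_v$. We write $w\preceq v$ if $W_w\subseteq W_v$.*

Thus $w\preceq v$ says that everything through which the changes enter $w$ is already determined by what enters $v$. Under Assumption 2 this is a graphical property:

$$w\preceq v\iff\rho(P_w\cup P_v)=\rho(P_v).$$

Under the same assumption, $W_v\neq0$ exactly when $v$ is affected.

### 4.3 ALL FAITHFUL EXPLANATIONS

Every row vector $\alpha$, together with $\beta=\alpha(I+N)$, gives a candidate equation $\sum_u(\alpha_ux_u-\beta_uy_u)=0$. Define its input space by

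$$W(\alpha)=\sum_uV_u(\alpha_u,\beta_u),\qquad V_u(a,b)=\begin{cases}\operatorname{span}\{az_u\},&a=b,\\ \operatorname{span}\{ax_u,\,by_u\},&a\ne b.\end{cases}$$

Since $z_v\in W_v$, row $v$ of $A_1$ has input space $W_v$. For a subspace $W$, put $K(W)=\{\alpha:W(\alpha)\subseteq W\}$. This set is defined by linear equations that can be written down from $N$ (Section A.3).

**Lemma 1.** *Under Assumption 2, $K(W)$ is the span of the rows $(A_1)_{v,*}$ with $W_v\subseteq W$. Consequently, for every row vector $q$,*

$$W(qA_1)=\sum_{w:\,q_w\neq0}W_w. \tag{5}$$

So a combination of structural equations retains the inputs of every equation used in it.

**Definition 3** (Admissible matrix). *An invertible $Q$ is admissible if there is a permutation $\sigma$ such that, for every $v$, we have $Q_{\sigma(v),v}\ne0$, and $Q_{\sigma(v),w}=0$ unless $w\preceq v$.*

**Theorem 2.** *Under Assumptions 1 and 2, the explanation (3) is faithful if and only if $Q$ is admissible. The faithful explanations are also exactly those that minimize the sum of the dimensions of their input spaces.*

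### 4.4 IDENTIFIABILITY OF CAUSAL CHANGES

**Theorem 3** (Main result). *Under Assumptions 1 and 2, $\Delta_B$ is identifiable if and only if every target $h$ satisfies both of the following.*

- **(C1)** *There is no $v\ne h$ with $h\preceq v$.*
- **(C2)** *There is no child $w$ of $h$ with $w\preceq h$.*

*If no unchanged edge joins two targets that have the same changed parents, these conditions are also necessary and sufficient for identifiability of the graph $\Delta$.*

Condition (C1) prevents a change from being partly attributed to another vertex. Condition (C2) prevents it from being moved to a child by reversing an edge. Both can be checked with $O(p^2)$ maximum-flow computations in $H$.

**Theorem 4.** *Under Assumptions 1 and 2, the following are equivalent.*

1. *$\Delta_B$ and the columns of $B_1$ and $B_2$ indexed by affected vertices are identifiable.*
2. *No two distinct affected vertices satisfy $w\preceq v$.*

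*The weight of an edge leaving an unaffected vertex is never identifiable.*

When these conditions hold, all direct and total effects of all affected variables are identified in both SEMs. The noise may be Gaussian, and no instrument, target or ordering has to be known.

**Remark 2** (The ambiguities are genuine). The explanation (3) with noise $Q\varepsilon$ reproduces the joint law of $(X,Y)$. Higher moments and paired samples therefore cannot exclude it.

Nor is the ambiguity confined to exceptional weights. Two faithful explanations have the same function $\rho$. Perturb the weights of either one slightly, so that all ranks remain equal to $\rho$. Each $z_v$ then stays in the span of its parents in the other twin graph. That span has constant dimension, so the coefficients can be chosen close to the old ones. Hence the other pattern also explains the perturbed data.

### 4.5 RECOVERY ALGORITHMS

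> **Algorithm 2: Learning causal changes under confounding**
>
> **Input:** $N$, from Algorithm 1.
>
> 1. Start with an empty list of row vectors.
> 2. For $r=0,1,2,\dots$, go through the subspaces $W$ spanned by $r$ of the vectors $x_u,y_u,z_u$. For each, append vectors of $K(W)$, keeping the list independent, until its span contains $K(W)$. Stop when the list has $p$ vectors.
> 3. Order and scale these rows to form a matrix $A'$ with unit diagonal, using a bipartite matching.
> 4. Return $A'N$.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 2 returns $\Delta_B$ whenever $\Delta_B$ is identifiable. Under the conditions of Theorem 4, $I-A'$ also agrees with $B_1$ on the affected columns. The algorithm uses $(3p)^{k+O(1)}$ operations, where $k=\max_v\dim W_v$ is at most twice the maximum in-degree of $G^\cup$.*

Prior knowledge about $\Delta$ can replace both faithfulness and the bound on the degrees of $G^\cup$. The next result combines Theorem 1 with the sparse-basis idea of Spielman et al. (2012) and Anandkumar et al. (2013).

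**Theorem 6.** *Suppose that Assumption 1 holds and that, for a known $d$:*

- *every affected vertex has between $1$ and $d$ changed parents;*
- *for every set $U$ of at least two targets, more than $d$ vertices have exactly one changed edge into $U$.*

*Then $\Delta_B$ and the affected columns of $B_1,B_2$ can be computed in $p^{d+O(1)}$ operations.*

For example, the case $d=1$ covers a complete DAG in which exactly the edges $v\to v+1$ change.

### 4.6 ON FINITE SAMPLES

Consider the numbers $\left|\log\big((\Omega_1^S)_{jj}/(\Omega_2^S)_{jj}\big)\right|$, where $S$ is visited by Algorithm 1 and $j\in S$. Let $\gamma\in(0,1]$ be a lower bound on the nonzero ones. The sample version of Algorithm 1 uses empirical second moments and treats values below $\gamma/2$ as zero.

**Proposition 2.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, the noise is Gaussian, $0<\delta<1/2$, and each condition provides $n\ge C(p+\gamma^{-2}\log(p/\delta))$ samples. With probability at least $1-\delta$,*

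$$\big\|\Sigma_1^{-1/2}(\hat N-N)\Sigma_2^{1/2}\big\|_{\mathrm{op}}\le C\sqrt{\frac{p+\log(1/\delta)}{n}} .$$

## 5 EXAMPLES

### 5.1 A SMALL CONFOUNDED SYSTEM

Let $1\to3$, $2\to3$ and $4\to5$ be changed, and let $3\to5$ be unchanged with weight $b$. All five noises may be correlated. Then $W_3=\operatorname{span}\{e_1,e_2\}$ and $W_5=\operatorname{span}\{z_3,e_4\}$, and neither contains the other. All three changes are identifiable, and so is $b=N_{51}/N_{31}$.

Without the edge $2\to3$, we get $3\preceq5$, and a changed edge $1\to5$ cannot be excluded. Without the edge $4\to5$, we get $5\preceq3$, and the changes could equally enter $5$ and travel along $5\to3$.

### 5.2 LARGE IDENTIFIABLE FAMILIES

**Proposition 3.** *Under Assumptions 1 and 2, the conditions of Theorems 3 and 4 hold in the following cases.*

*(a) The skeleton of $G^\cup$ has no cycle of length three or four, and every affected vertex has at least two changed parents.*

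*(b) The pattern is drawn as follows, in which case the conditions hold with probability at least $1-3/p$. Let $m=\lceil800\log p\rceil$. Independently for all $u<v$ with $v>m$, the edge $u\to v$ is unchanged with probability $1/10$, changed (of any type) with probability $m/(10v)$, and absent otherwise.*

In (b), the expected number of edges is $\Theta(p^2)$ in each DAG and $O(p\log p)$ in their difference.

## 6 CONCLUSION

Causal sufficiency is not needed to identify causal changes. With a shared noise covariance and a shared ordering, two covariance matrices generically determine the unit-level change. Containments between input spaces then decide exactly whether the edge changes, and the downstream causal effects, are identifiable.

Some limitations remain. The running time of Algorithm 2 is exponential in $k$, so it is not polynomial on the dense graphs of Proposition 3(b). Our finite-sample bound covers only the first stage. For the unweighted graph $\Delta$, we prove necessity only under the proviso in Theorem 3.

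---

# SUPPLEMENTARY MATERIAL

## A DETAILED PROOFS

We use two classical facts.

- **Menger's theorem.** $\rho(U)$ is the minimum size of a vertex set meeting every path from the sources to $U$.
- **Path ranks** (Lindström 1973, Gessel & Viennot 1985). In a weighted DAG, assign independent vectors to the sources. Assign to every other vertex the weighted sum of its parents' vectors. Then the rank of $U$ is at most $\rho(U)$, with equality for almost all edge weights.

### A.1 PROOF OF THEOREM 1

Call an ordering *balanced* if $(\Delta_\Omega^S)_{jj}=0$ for every prefix $S$ with last element $j$. This property depends only on $\Sigma_1,\Sigma_2$.

In a topological ordering of any explanation, the change matrix $N'$ of that explanation is strictly lower triangular. By (2), applied to $N'$, such an ordering is balanced.

Now take any balanced ordering. The prefix $[p]$ is closed for $N$. If a prefix $S$ with last element $j$ is closed, Assumption 1 gives $N_{S,j}=0$, so $S\setminus\{j\}$ is closed. By induction, $N$ is strictly lower triangular in this ordering. Since $\Sigma_1=(I+N)\Sigma_2(I+N)^\top$, uniqueness of the Cholesky factor gives

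$$(I+N)L_2=L_1.$$

In a topological ordering of another explanation, the same identity holds for $N'$. Hence $N'=N$.

The same induction shows that Algorithm 1 visits only closed sets. It never stalls, because the last element $j$ of $S$ in a true topological ordering has $N_{S,j}=0$. It therefore finds a balanced ordering and returns $N$. Each deletion updates the two precision matrices by a Schur complement in $O(p^2)$ operations.

Finally, $N'=N$ means $A_1'^{-1}A_2'=A_1^{-1}A_2$. With $Q=A_1'A_1^{-1}$, this gives $A_\kappa'=QA_\kappa$ and $\Phi'=A_1'\Sigma_1A_1'^\top=Q\Phi Q^\top$. Conversely, (3) preserves both covariance matrices. □

### A.2 PROOF OF PROPOSITION 1

**Part 1: Assumption 1.** The entries of $N$ are polynomials in the weights. Outside a null set, an entry vanishes only if it vanishes identically. So fix $S$ and $j\in S$ with $N_{S,S^c}\equiv0$ and $N_{S,j}\not\equiv0$. It suffices to show that the rational function $(\Delta_\Omega^S)_{jj}$ is not identically zero.

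Use the inner product $a^\top\Phi^{-1}b$. Then $\Sigma_\kappa^{-1}$ is the Gram matrix of the columns of $A_\kappa$. Since $A_2=A_1(I+N)$ and $N_{S,S^c}=0$, the columns indexed by $S^c$ span the same space in $A_1$ and $A_2$. Let $\Pi$ project onto its orthogonal complement. The Schur complement formula gives

$$(\Delta_\Omega^S)_{jj}=\|\Pi(A_1)_{*,j}\|^2-\|\Pi(A_2)_{*,j}\|^2 .$$

Choose weights with $N_{S,j}\ne0$. Then $\Pi(\Delta_B)_{*,j}=\Pi A_1N_{*,j}\neq0$, so some changed edge $j\to v$ has $\Pi e_v\ne0$.

Set all free weights of edges leaving $j$ to zero, except one weight $b$ of this edge. This does not alter $\Pi$. The displayed quantity becomes

$$\pm\big(\|\Pi(e_j-be_v)\|^2-\|\Pi e_j\|^2\big),$$

which is a nonzero polynomial in $b$.

**Part 2: Assumption 2.** Choose nonzero weights on all edges of $H$ for which every rank equals $\rho$. Rescale the vectors $x_u$ and $z_u$ so that both edges into $x_u$ have weight one. This preserves ranks. The remaining edge weights are, up to sign, the free weights of the pattern. So the required minors are nonzero polynomials in those free weights. □

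### A.3 PROOF OF LEMMA 1

Since $x_u=y_u+z_u$, the space $W$ contains none, exactly one, or all of these three vectors. Accordingly, the set

$$\{(a,b):V_u(a,b)\subseteq W\} \tag{6}$$

is $\{0\}$, a line, or $\mathbb R^2$. The line is $b=0$ for $x_u$, $a=0$ for $y_u$, and $a=b$ for $z_u$. Hence $K(W)$ is a linear space. It contains the rows named in the lemma, and we must show that they span it.

**Part 1: Relations inside $W$.** Let $F$ be the set of vertices of $H$ whose vectors lie in $W$, and let $r$ be its rank. By Assumption 2 and Menger's theorem, some set $C$ of $r$ vertices meets all paths from the sources to $F$. Let $F'\supseteq F\cup C$ consist of all vertices $s$ such that $C$ meets every path from a source to $s$.

A vertex of $F'\setminus C$ is not a source, and all its parents are in $F'$. By induction along $H$, all vectors of $F'$ lie in $\operatorname{span}C$. Comparing dimensions gives $\operatorname{span}C=\operatorname{span}F\subseteq W$, so $F'=F$. In particular:

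$$\text{at least }|F|-r\text{ non-source vertices of }F\text{ have all their parents in }F. \tag{7}$$

The defining equations of the vertices in $F\setminus C$ are linear relations supported on $F$. They are independent because $H$ is acyclic. There are $|F|-r$ of them, so they span all linear relations supported on $F$.

**Part 2: Back to structural equations.** Let $\alpha\in K(W)$. In the relation $\sum_u(\alpha_ux_u-\beta_uy_u)=0$, write each term with $\alpha_u=\beta_u$ as $\alpha_uz_u$. The relation is now supported on $F$, so it is a combination of the equations from Part 1.

Formally substitute $x_u-y_u$ for every $z_u$, and compare coefficients of the symbols $x_u$. The equations defining the $x_u$ vanish, and the equation defining $z_v$ yields $(A_1)_{v,*}$. Thus $\alpha$ is a combination of rows $(A_1)_{v,*}$ with $z_v\in F\setminus C$. These satisfy $P_v\subseteq F$, and so $W_v\subseteq W$.

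For (5), apply the first assertion with $W$ equal to each side of (5) in turn. The rows of $A_1$ are independent, so this gives the two inclusions. □

### A.4 PROOF OF THEOREM 2

Let $Q$ give an explanation, with twin graph $H'$ and input spaces $W'_v=W(Q_{v,*}A_1)$. Since $\det Q\ne0$, some permutation $\sigma$ has $Q_{\sigma(v),v}\neq0$ for all $v$. By (5),

$$W'_{\sigma(v)}=\sum_{w:\,Q_{\sigma(v),w}\ne0}W_w\;\supseteq\;W_v .$$

Hence $\sum_v\dim W'_v\ge\sum_v\dim W_v$, with equality exactly when $Q$ is admissible. If the explanation is faithful, we may exchange the roles of the two pairs. This gives the reverse inequality, so $Q$ is admissible.

Conversely, suppose $Q$ is admissible, so that $W'_{\sigma(v)}=W_v$ for all $v$. Take any vertex set $U$. Let $W$ be its span, and define $F$ and $r=\operatorname{rank}U$ as in Section A.3.

The count in (7) is the same in $H'$ as in $H$. Indeed, each $x_u$ has the same parents in both graphs, and $z_v$ is counted exactly when the input space of $v$ lies in $W$. So at most $r$ vertices of $F$ are uncounted in $H'$.

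On any path in $H'$ from a source to $U$, the first vertex in $F$ is uncounted. Hence $\rho_{H'}(U)\le\operatorname{rank}U$. The reverse inequality always holds, so the explanation is faithful. □

### A.5 PROOF OF THEOREM 3

We first prove three lemmas under Assumptions 1 and 2.

**Lemma 2.** *Suppose that $w\preceq v$ and that $t$ is not a proper ancestor of $v$.*

*(a) If $t\to w$ is an edge, then it is unchanged and $t\preceq v$.*

*(b) If $w$ is a descendant of $t$, then $t\preceq v$.*

*Proof.* (a) Vectors in $W_v$ are supported on the proper ancestors of $v$, whereas $x_t$ and $y_t$ have $t$-th coordinate one. So neither $x_t$ nor $y_t$ belongs to $P_w$. Thus the edge is unchanged, and $z_t\in W_w\subseteq W_v$.

Suppose some $s\in P_t$ lies outside $W_v$, and let $r=\dim W_v$. By Assumption 2 there are $r+1$ disjoint paths from the sources to $P_v\cup\{s\}$, and one of them ends at $s$. These paths use only vertices indexed by proper ancestors of $v$ or of $t$, so they avoid $z_t$. Extending the path from $s$ to $z_t$ gives $\rho(P_v\cup\{z_t\})\ge r+1$. This contradicts $z_t\in W_v$.

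(b) No vertex on a directed path from $t$ to $w$ is a proper ancestor of $v$. Apply (a) backwards along the path. □

**Lemma 3.** *Let $h$ be any vertex satisfying (C1) and (C2). If $Q$ is admissible and $QA_1$ has unit diagonal, then $Q_{*,h}=e_h$.*

*Proof.* Let $U$ be the set of non-descendants of $h$. We make two observations.

- If $v\in U$ and $w\preceq v$, then $w\in U$. Otherwise Lemma 2(b) gives $h\preceq v$, contrary to (C1).
- If $w\preceq h$ and $w\ne h$, then $w\in U$. Otherwise $w$ descends from a child $t$ of $h$, and Lemma 2(b) gives $t\preceq h$, contrary to (C2).

The rows of $A_1$ indexed by $U$ are supported on $U$. By the first observation, so are the rows of $QA_1$ indexed by $\sigma(U)$. The diagonal is nonzero, so $\sigma(U)=U$.

By the second observation, row $\sigma(h)$ of $QA_1$ is supported on $U\cup\{h\}$. Hence $\sigma(h)=h$ and $1=(QA_1)_{hh}=Q_{hh}$. Finally, (C1) gives $Q_{\sigma(v),h}=0$ for $v\ne h$. □

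The next lemma supplies alternative explanations. Its second move is analogous to a covered edge reversal (Chickering 1995).

**Lemma 4.** *Each of the following choices of $Q$ gives a faithful explanation. Rows not mentioned are those of the identity.*

*(Addition) Let $w\preceq v$, where $w$ is not a descendant of $v$. Take $Q_{v,*}=e_v+ce_w$ for any $c\in\mathbb R$.*

*(Reversal) Suppose that some proper descendant $w$ of $v$ satisfies $w\preceq v$, and take the first such $w$ in a topological ordering. Then $v\to w$ is an unchanged edge, with weight $b\ne0$. Take $Q_{w,*}=e_w+be_v$ and $Q_{v,*}=-e_w/b$.*

*Proof.* For an addition, choose a topological ordering with $w$ before $v$. In this ordering $Q$ is unit lower triangular, and hence so is each $QA_\kappa$. Also, $Q$ is admissible with $\sigma$ the identity.

For a reversal, let $t$ be any parent of $w$ that descends from $v$. By Lemma 2(a), $t\to w$ is unchanged and $t\preceq v$. The choice of $w$ forces $t=v$. So $v\to w$ is an unchanged edge, and all other parents of $w$ are non-descendants of $v$.

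In the columns $(v,w)$, row $w$ of $QA_\kappa$ equals $(0,1)$ and row $v$ equals $(1,-1/b)$. All other nonzero entries of these two rows lie at non-descendants of $v$. List those non-descendants first, then $w$, then $v$, then the remaining vertices, keeping the topological ordering within each group. Both $QA_\kappa$ are unit lower triangular in this ordering. Also, $Q$ is admissible with $\sigma$ exchanging $v$ and $w$.

In both cases, Theorems 1 and 2 finish the proof. □

**Sufficiency.** Suppose all targets satisfy (C1) and (C2). By Theorem 2 and Lemma 3, every faithful explanation has $Q_{*,h}=e_h$ for each target $h$. The rows of $\Delta_B$ at other vertices vanish, so $Q\Delta_B=\Delta_B$.

**Necessity of (C2).** If (C2) fails at a target $h$, apply a reversal with $v=h$. Row $w$ of $\Delta_B$ increases by $b(\Delta_B)_{h,*}\ne0$, so $\Delta_B$ is not identifiable. Row $h$ becomes $-(\Delta_B)_{w,*}/b$. Hence the graph $\Delta$ also changes, unless $h$ and $w$ have the same changed parents.

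**Necessity of (C1).** Suppose (C2) holds at all targets, but $h\preceq v$ for a target $h$ and some $v\ne h$. We claim that $h$ can be chosen to be a non-descendant of $v$.

Suppose that $h$ descends from $v$. By Lemma 2(b), some child $t$ of $v$ has $t\preceq v$. So $v$ is not a target, and $W_v=\operatorname{span}\{z_t:t\in\mathrm{pa}(v)\}$.

Let $u$ be a changed parent of $h$. One of $x_u,y_u$ lies in $W_h\subseteq W_v$. Hence $u$ is a proper ancestor of $v$, and that vector equals $\sum_{t\in\mathrm{pa}(v)}c_t(x_t-y_t)$ for some coefficients $c_t$. Write this equality as $\sum_t(\alpha_tx_t-\beta_ty_t)=0$. Then:

- $\beta=\alpha(I+N)$ and $\beta-\alpha=\pm e_u$;
- $\alpha$ is supported on proper ancestors of $v$;
- $\alpha\in K(W_v)$, because the sets (6) are linear.

The vector $q=\alpha A_1^{-1}$ is also supported on proper ancestors of $v$, and $q\Delta_B=\beta-\alpha\ne0$. So $q_{h'}\ne0$ for some target $h'$ that is a proper ancestor of $v$. Lemma 1 gives $h'\preceq v$, which proves the claim.

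With $h$ so chosen, apply an addition with $w=h$. For a changed parent $u$ of $h$, entry $(v,u)$ of the difference becomes $(\Delta_B)_{vu}+c(\Delta_B)_{hu}$. This is zero for one value of $c$ and nonzero for all others. Hence neither $\Delta_B$ nor $\Delta$ is identifiable. □

### A.6 PROOF OF THEOREM 4

Assume statement 2. Affected vertices have nonzero input spaces, unaffected vertices have zero input spaces, and children of affected vertices are affected. So every affected $h$ satisfies (C1) and (C2). Lemma 3 gives $Q_{*,h}=e_h$ in every faithful explanation.

The columns of $\Delta_B$, and the affected columns of $A_1$ and $A_2$, are supported on affected vertices. So $Q$ fixes them, which proves statement 1.

Conversely, let $w\preceq v$ for distinct affected vertices. If $w$ is not a descendant of $v$, an addition changes $(A_\kappa)_{vw}$ by $c$. Otherwise, a reversal removes an edge leaving $v$. In either case an affected column changes.

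Finally, if $w$ is unaffected and $w\to v$ is an edge, then $W_w=0\subseteq W_v$. An addition changes the weight of this edge arbitrarily. □

### A.7 PROOF OF THEOREM 5

By Lemma 1, after each subspace is processed, the span of the list is spanned by a set of rows of $A_1$. Call their indices *covered*. Each $W_v$ is spanned by $\dim W_v$ of the $3p$ vectors. So $v$ is covered by the end of round $\dim W_v$, and the algorithm stops by round $k$.

Suppose that $W$ is processed in round $r$ and newly covers a set $J$. Every $v\in J$ has $W_v\subseteq W$ and $\dim W_v\ge r\ge\dim W$. Hence $W_v=W$.

Write the $|J|$ appended vectors as $qA_1$. Each $q$ is supported on $\{w:W_w\subseteq W\}$, and the restrictions of these vectors to $J$ form an invertible matrix. They can therefore be matched to $J$ through nonzero entries.

It follows that the full list equals $QA_1$ with $Q$ admissible. This matrix is invertible, so Step 3 is possible, and Step 3 preserves admissibility. If $\Delta_B$ is identifiable, Theorem 3 and Lemma 3 give $A'N=Q\Delta_B=\Delta_B$. The assertion about affected columns follows as in Section A.6.

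Each subspace requires polynomially many operations, and $\dim W_v\le|P_v|\le2|\mathrm{pa}(v)|$. □

### A.8 PROOF OF THEOREM 6

Compute $N$ by Algorithm 1, and let $T$ be the set of targets. Since $T$ is closed under taking descendants, the rows of $N$ outside $T$ vanish and

$$(A_1)_{T,T}\,N_{T,*}=(\Delta_B)_{T,*}.$$

By hypothesis, a combination of two or more rows of $(\Delta_B)_{T,*}$ with nonzero coefficients has more than $d$ nonzero entries. So both $(\Delta_B)_{T,*}$ and $N_{T,*}$ have full row rank, and $T$ is the set of nonzero rows of $N$. Moreover, the nonzero vectors with at most $d$ nonzero entries in the row space of $N$ are exactly the nonzero multiples of rows of $(\Delta_B)_{T,*}$.

Find one multiple of each row by enumerating supports, and express these vectors in the basis $N_{T,*}$. This gives $(A_1)_{T,T}$ up to permutation and scaling of its rows. As in Shimizu et al. (2006), acyclicity leaves exactly one row permutation with nonzero diagonal, and the unit diagonal fixes the scales.

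We thus obtain $(A_1)_{T,T}$ and $\Delta_B$. The columns of $A_1$ indexed by $T$ vanish outside $T$, and $A_2=A_1+\Delta_B$. □

### A.9 PROOF OF PROPOSITION 2

For fixed $S$ and $j\in S$, the variable $n(\Omega_\kappa^S)_{jj}/(\hat\Omega^S_\kappa)_{jj}$ has the $\chi^2_\nu$ distribution with $\nu=n-|S|+1\ge n/2$. For an absolute $c>0$,

$$\Pr\big(|\log(\chi^2_\nu/\nu)|\ge\gamma/4\big)\le2e^{-c\nu\gamma^2}.$$

Take a union bound over both conditions and the at most $p^2$ pairs $(S,j)$ of the population run. With probability at least $1-\delta/2$, each log-ratio is estimated with error less than $\gamma/2$. The sample run then finds the population ordering $\tau$.

In this fixed ordering, the Bartlett decomposition gives $\hat L_\kappa=L_\kappa T_\kappa$. Here $T_\kappa$ is lower triangular, its entries below the diagonal are independent $\mathcal N(0,1/n)$, and $n(T_\kappa)_{ii}^2\sim\chi^2_{n-i+1}$.

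A $p\times p$ matrix whose entries are zero or independent standard Gaussians has norm $O(\sqrt p+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.4.5). Together with chi-square concentration for the diagonal, this gives

$$\|T_\kappa-I\|_{\mathrm{op}}=O\Big(\sqrt{(p+\log(1/\delta))/n}\Big)$$

for both $\kappa$, with probability at least $1-\delta/2$. For large enough $C$ this norm is at most $1/2$. The result follows from $L_1^{-1}(\hat N-N)L_2=T_1T_2^{-1}-I$, since each $\Sigma_\kappa^{-1/2}L_\kappa$ is orthogonal. □

### A.10 PROOF OF PROPOSITION 3

It suffices to verify statement 2 of Theorem 4. Let $v\ne w$ be affected, and suppose that $w$ has a changed parent $u\notin\mathrm{pa}(v)$. If $u=v$, Lemma 2(a) gives $w\not\preceq v$.

Otherwise put $R=\mathrm{pa}(v)\cup\{u\}$. Suppose that the affected $t\in R$ can be assigned distinct changed parents $\mu(t)\notin R$. Take the trivial paths $y_t$ for $t\in R$. For each affected $t\in R$, also take a path from $y_{\mu(t)}$ to $z_t$, either direct or through $x_{\mu(t)}$.

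These paths are disjoint, so the vectors $y_t$ and the nonzero vectors $z_t$, for $t\in R$, are jointly independent. Since $W_v\subseteq\operatorname{span}\{y_t,z_t:t\in\mathrm{pa}(v)\}$, neither $x_u$ nor $y_u$ lies in $W_v$. Again $w\not\preceq v$. It remains to find $u$ and $\mu$.

**Part (a).** Two vertices have at most one common parent. So $u$ exists, and if $u\ne v$ is affected we can choose $\mu(u)\notin R$.

Let $t\in\mathrm{pa}(v)$ be affected. The absence of short cycles has three consequences. The parents of $t$ lie outside $\mathrm{pa}(v)$, none is shared with another member of $\mathrm{pa}(v)$, and they do not include both $u$ and $\mu(u)$. So at least one changed parent of $t$ can serve as $\mu(t)$.

**Part (b).** All affected vertices exceed $m$, and every edge has probability at most $1/5$. By Hoeffding's inequality, except with probability $p^2e^{-m/200}$,

$$|\mathrm{pa}(v)\cap[t-1]|\le t/4\qquad\text{for all }v,t>m.$$

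Fix $v$, and condition on a parent set satisfying these bounds. Edges into other vertices remain independent.

Any $w>m$ with $w\ne v$ has at least $w/4$ predecessors outside $\mathrm{pa}(v)$. The probability that none is a changed parent of $w$ is at most $(1-m/(10w))^{w/4}\le e^{-m/40}$.

Next fix any $u\notin\mathrm{pa}(v)\cup\{v\}$. Choose $\mu(t)$ greedily for the members $t>m$ of $R$, in increasing order. At most $2(t/4+1)$ predecessors of $t$ are in $R$ or already used, which leaves at least $t/4$. The edges into $t$ have not yet been inspected, so this step fails with probability at most $e^{-m/40}$.

A union bound over the pairs $(v,w)$ and the triples $(v,u,t)$ gives total failure probability at most

$$p^2e^{-m/200}+(p^2+p^3)e^{-m/40}\le3/p. \qquad\square$$
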